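\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\ee}{{\rm e}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathscr A}}
\newcommand{\cE}{{\mathscr E}}
\newcommand{\cK}{{\mathscr K}}
\newcommand{\cU}{{\mathscr U}}
\newcommand{\cV}{{\mathscr V}}
\newcommand{\step}[1]{\smallskip\noindent$\circ$ {\it #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Identifying a network on a dynamic graph from its output]{Identifying a network of infinite-server queues\\ on a dynamic graph from its output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A static open network of infinite-server queues with Poisson input has, in equilibrium, Poisson output. Its departure epochs therefore reveal the total arrival rate and nothing else. This paper shows that unreliable links reverse the situation. We consider strongly connected networks with at least three nodes and exponential service times, whose links go up and down as independent Markov chains. The links are all one-way or all two-way, and a blocked client is either lost with positive probability on every arc, or never lost. Within this class we prove that (a)~the unlabelled stream of departure epochs is Poisson in two explicit degenerate cases, both without losses; (b)~in every other case its law determines the whole network up to relabelling: the number of nodes, the graph, and all arrival, service, routing, loss, failure and repair parameters; (c)~among non-degenerate networks, the departures at one exit already determine the graph, the service rates and the link rates. The parameters other than the link rates remain determined for dependent, non-Markovian links that satisfy a density condition. If all blocked clients are lost, the served departures also determine phase-type service-time distributions.
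\end{abstract}

\maketitle

\section{Introduction}

Mandjes, Starreveld and Bekker \cite{MSB} introduced networks of infinite-server queues whose links alternate between `up' and `down'. A client who finds a link down is lost, or stays behind and tries again. For a given network they characterize the queue lengths and the losses through generating functions, moments and a diffusion limit. They also point out what makes the model hard: all clients see the same outages, and this destroys the Poisson structure of static networks \cite{MW}.

In applications the graph and its dynamics are often hidden, and one only sees traffic that has passed through them. We consider an observer who records the epochs at which clients leave. The observer sees no arrivals, no queue lengths and no link states, does not know from which node a client left, and does not know how many nodes there are. For a static network this observer is helpless. By the classical output theorems \cite{BUR,MIR,KEL} the record is a Poisson process, whatever the network looks like.

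We determine what is left of this phenomenon when links can fail. Throughout, the network is strongly connected and has at least three nodes, and its links are all one-way or all two-way. The loss probabilities are all positive or all zero. Unless stated otherwise, service times are exponential and the links are independent Markov chains. Uniqueness is always meant within this class.
\begin{itemize}
\item[$\circ$] The main result (Theorem \ref{T1}) is a dichotomy: {\it either the output is Poisson, or its law determines the entire network up to relabelling}. The first alternative occurs in two explicit cases, neither of which has losses. No genericity is assumed, so the theorem covers, for instance, highly symmetric graphs with identical rates on all links. One may observe the served clients, the lost clients (if there are any), or their unmarked superposition.
\item[$\circ$] We then relax the model. For dependent and non-Markovian links satisfying a density condition, the graph and the traffic parameters are still determined. If there are losses and the observed stream includes them, so is the law of the graph process (Theorem \ref{T2}). Among non-degenerate networks, a sensor at one exit determines the graph, the service rates and the link rates (Theorem \ref{T3}). When all blocked clients are lost, the served clients also determine phase-type service-time distributions at all nodes (Theorem \ref{T4}).
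\end{itemize}
These are identifiability results. We do not bound the observation time needed for a given accuracy.

For a single station, the question of what the output reveals goes back to Kovalenko \cite{KOV} and to Kendall and Lewis \cite{KL}; see the surveys \cite{DAL,ANT}. The closest work on networks uses much richer data. Gupta, Mandjes, Ravner and Wang \cite{GMRW} infer a static infinite-server network from samples of the vector of queue lengths, and \cite{E2E} treats static Jackson networks using end-to-end records of the clients. For dynamic graphs, Mandjes and Wang \cite{MWA} estimate parametric on- and off-time distributions from subgraph counts. Braunsteins, Mandjes and Montalescot \cite{BMM} estimate the edge probability of an Erd\H{o}s--R\'enyi graph, resampled at every step, from the population of walkers on it. To our knowledge, no earlier result recovers an unknown dynamic graph from one unlabelled stream of epochs. The general idea that fluctuations can restore identifiability is familiar in systems biology \cite{MTK}.

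Our starting point is standard: given the graph process, the output is Poisson, and its intensity is read off from a linear fluid network, cf.\ \cite{MW,KW}. This fluid network is a switched linear system, and we borrow three ideas from control theory. Minimal systems with the same input-output map are similar \cite{PET}, one long switching sequence can reveal the state \cite{SGL}, and switches may be detected as singularities of the output \cite{VCSS}. We prove the versions that we need. Three difficulties remain. The switching signal is hidden, and some switches leave no singularity. The similarity has to be shown to be a relabelling of the nodes. Finally, the link rates have to be matched even when the graph has symmetries.

Section 2 contains the model and the main theorem. Section 3 studies the output intensity of one network. Section 4 shows that two networks with the same output are related by a linear map, and Section 5 identifies this map and completes the proof. Extensions follow in Section 6, examples in Section 7, and open problems in Section 8.

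\section{Model description and main result}

The network has $n\geqslant3$ nodes. Clients enter node $i$ according to a Poisson process of rate $\lambda_i\geqslant0$, and $\lambda$ is the row vector of these rates. A client at node $i$ leaves the network as {\it served} at rate $\mu_{i0}$, and attempts to jump to $j\neq i$ at rate $\mu_{ij}$. The service rate is thus $\mu_i:=\mu_{i0}+\sum_{j\geqslant 1}\mu_{ij}$, where $\mu_{ii}:=0$. If $\mu_{ij}>0$, we call $i\to j$ an {\it arc} with {\it tail} $i$. Every arc belongs to one {\it link}. An attempt succeeds if the link is up. Otherwise the client is {\it lost} with probability $f_{ij}$, and stays at $i$ with probability $g_{ij}:=1-f_{ij}$. All networks satisfy the following.
\begin{itemize}
\item[(A1)] The arcs form a strongly connected graph, $\lambda\neq0$, and some $\mu_{i0}$ is positive.
\item[(A2)] The network is {\it unidirectional} (each arc is a link by itself) or {\it bidirectional} (the reverse of each arc is an arc, and the two form one link).
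\item[(A3)] The network is {\it lossy} ($f_{ij}>0$ on all arcs) or {\it lossless} ($f_{ij}=0$ on all arcs).
\end{itemize}

Let $\cE$ be the set of links. The graph process $(X(t))_{t\in\R}$ takes values in $\{0,1\}^\cE$, where $1$ means `up', and is independent of the arrivals and of the clients' clocks. We write $0$ and $x^\star$ for the states with all links down and all links up. The network has {\it Markov links} if the $X_e$ are independent stationary two-state chains, with repair rates $q_0^{(e)}>0$ and failure rates $q_1^{(e)}>0$. This is the model of \cite{MSB} with one link per block.

Most of our arguments need less. A {\it walk} is a finite sequence of states in which consecutive terms differ in exactly one link. Put $\tau_0:=0$, let $\tau_1<\tau_2<\cdots$ be the jump epochs of $X$ after $0$, and let $s_l:=\tau_{l+1}-\tau_l$ be the holding times. Markov links satisfy the following condition.
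\begin{itemize}
\item[(D)] $X$ is stationary and ergodic, with right-continuous, piecewise constant paths. For every $k$, the law of $((X(\tau_l))_{l\leqslant k},(s_l)_{l<k})$ given $(X(t))_{t\leqslant0}$ is a.s.\ equivalent to the product of counting measure on the $k$-step walks from $X(0)$ and Lebesgue measure on $(0,\infty)^k$.
\end{itemize}

The network is in equilibrium. The {\it served stream}, the {\it lost stream} and the {\it total stream} are the unmarked point processes of the epochs at which served clients, lost clients, and all clients leave. These are the three {\it complete} streams; the lost stream is considered for lossy networks only. In a {\it partial} stream, each served client who leaves from node $i$ is recorded independently with probability $d_i$, where some $d_i\mu_{i0}$ is positive.

We call a network {\it degenerate} if it is lossless and at least one of the following holds:
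\begin{itemize}
\item[(i)] $\mu_{10}=\cdots=\mu_{n0}$;
\item[(ii)] the network is bidirectional, and there is a row vector $\varrho$ with $\varrho_i\mu_{ij}=\varrho_j\mu_{ji}$ and $\lambda_i=\varrho_i\mu_{i0}$ for all nodes $i,j$.
\end{itemize}

\begin{theorem}\label{T1}
Consider networks with $n\geqslant 3$ nodes and Markov links that satisfy {\rm(A1)--(A3)}, and fix one of the complete streams.
\begin{itemize}
\item[(a)] The stream of a degenerate network is Poisson with rate $\sum_i\lambda_i$.
\item[(b)] The stream of a non-degenerate network is not Poisson. Any network whose stream has the same law has the same number of nodes and, after a relabelling of the nodes, the same links and the same $\lambda_i$, $\mu_{i0}$, $\mu_{ij}$, $f_{ij}$, $q_0^{(e)}$ and $q_1^{(e)}$.
\end{itemize}
\end{theorem}

\begin{remark}
The streams are Cox processes with an ergodic intensity (Section \ref{S31}), hence ergodic. In case (b), almost every infinite record therefore determines the network. So does the process counting all clients in the network, since its downward jumps form the total stream. \hfill$\Diamond$
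\end{remark}

\section{The output intensity}

From here up to and including Section \ref{S51}, we only assume (D) on $X$, and the stream may be complete or partial.

\subsection{A switched linear system}\label{S31}
Let $u_i$ be the $i$-th unit column vector, $E_{ij}:=u_iu_j\tp$, and $\one$ the all-ones column vector. With $a_i:=\mu_{i0}+\sum_{j\geqslant 1}f_{ij}\mu_{ij}$, define
\[
A_0:=-{\rm diag}\{a_i\},\qquad B_e:=\sum_{(i\to j)\in e}\mu_{ij}\,u_i(u_j-g_{ij}u_i)\tp,\qquad A(x):=A_0+\sum_{e}x_eB_e.
\]
Given $X$, the clients move independently with substochastic generator $A(X(t))$. Let $U(s,t)$ be the corresponding transition matrices, and put
\[
\Lambda(t):=\int_{-\infty}^t\lambda\,U(s,t)\,{\rm d}s.
\]
During a unit interval with all links up, a client leaves with probability bounded away from zero. By (D), the number of disjoint such intervals in $[s,t]$ grows linearly as $s\to-\infty$. Hence $U(s,t)$ a.s.\ decays exponentially, and $\Lambda(t)$ is finite.

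By the marking theorem, given $X$ the stream is Poisson with intensity $Y$, where
\begin{equation}\label{dyn}
Y(t)=\Lambda(t)\,c(X(t)),\qquad \frac{{\rm d}}{{\rm d}t}\Lambda(t)=\lambda+\Lambda(t)A(X(t)).
\end{equation}
The column vector $c(x)$ equals $(\mu_{i0})_i=-A(x^\star)\one$ for the served stream, $\sum_e(1-x_e)B_e\one$ for the lost stream, their sum for the total stream, and $(d_i\mu_{i0})_i$ for a partial stream. In all cases $c(x)$ is nonnegative and affine in $x$, and $c(0)\neq0$.

The law of a Cox process and the law of its directing measure determine each other \cite[Chapter 13]{LP}. As $Y$ is right-continuous, {\it two streams have the same law if and only if their intensity processes $Y$ do.}

This already gives Theorem \ref{T1}(a). In case (i) we have $c=\mu_{10}\one$ and $U(s,t)\one=\ee^{-\mu_{10}(t-s)}\one$. In case (ii) we have $\lambda+\varrho A(x)=0$ for all $x$, so that $\Lambda\equiv\varrho$. Either way $Y\equiv\sum_i\lambda_i$.

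\subsection{Irreducibility}
The matrix $B_e$ vanishes outside the $2\times2$ block indexed by the end points of $e$. In a bidirectional lossy network this block has determinant $\mu_{ij}\mu_{ji}(g_{ij}g_{ji}-1)\neq0$. In all other cases $B_e$ has rank one. We record two facts on common kernels.
\begin{itemize}
\item[(K1)] If $\xi\neq0$ and $\xi B_e=0$ for all $e$, then the network is bidirectional and lossless, and $\xi_i\mu_{ij}=\xi_j\mu_{ji}$ for all $i,j$. In particular, all $\xi_i$ have the same strict sign. Indeed, in the other cases $\xi B_e=0$ forces $\xi$ to vanish at the tails of $e$, and every node is a tail.
\item[(K2)] In a lossy network, $B_ev=0$ for all $e$ implies $v=0$. Indeed, $v_j=g_{ij}v_i$ on all arcs, with $g_{ij}<1$; now take $j$ with $|v_j|$ maximal.
\end{itemize}

\begin{proposition}\label{irr}
In a non-degenerate network, no $\xi$ satisfies $\lambda+\xi A(x)=0$ for all $x$. Moreover, the algebra $\cA$ generated by $I$ and the $A(x)$ consists of all real $n\times n$ matrices.
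\end{proposition}

\begin{proof}
Such a $\xi$ would satisfy $\xi B_e=0$ for all $e$ and $\xi A_0=-\lambda\neq0$. By (K1) the network would be degenerate of type (ii).

Suppose that $\cA$ contains a diagonal projection $\Pi\neq0,I$. If the $a_i$ are not all equal, a polynomial in $A_0$ will do. In a bidirectional lossy network we can take $\Pi=I-\chi(B_e)/\chi(0)$, where $\chi$ is the characteristic polynomial of the $2\times2$ block of $B_e$; here $\Pi\neq I$ because $n\geqslant3$. Choose an arc $j\to k$, of a link $e$, with $\Pi_{jj}=1$ and $\Pi_{kk}=0$. Then
\begin{equation}\label{unit}
\Pi B_e(I-\Pi)=\mu_{jk}E_{jk}.
\end{equation}
If a link $d$ contains $k\to l$, then $E_{jk}B_d-\mu_{kl}E_{jl}$ is a multiple of $E_{jk}$. If $d$ contains $i\to j$, then so is $B_dE_{jk}-\mu_{ij}E_{ik}$. By strong connectivity, $\cA$ contains every $E_{il}$.

The only non-degenerate networks not yet covered are unidirectional and lossy. For $e=(i\to j)$ put $r_e:=(u_j-g_{ij}u_i)\tp$. Then $u_ir_e\in\cA$ and $B_eu_j=\mu_{ij}u_i$. Multiplying on the left along paths, we find $u_kr_e\in\cA$ for all $k$ and $e$. The rows $r_e$ span $\R^n$ by (K2).
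\end{proof}

\subsection{Visible transitions}
A link may change state without any immediate effect on $Y$. It may be cut off from the exits, or its effect may cancel by symmetry. To deal with this, put
\[
\varphi^x(s):=\ee^{sA(x)}c(x).
\]
A transition between states $x$ and $y$ that differ in one link is {\it visible} if the functions $\varphi^x$ and $\varphi^y$ are different. A walk is visible if all its transitions are. Let $\cK$ be the set of states that can be reached from $0$ by a visible walk.

\begin{proposition}\label{vis}
In a non-degenerate network, every link is up in some state of $\cK$.
\end{proposition}

\begin{proof}
For the lost or total stream of a lossy network we have $c(x)\neq c(y)$, so that all transitions are visible. In the other cases $c$ does not depend on $x$. Comparing the differential equations for $\varphi^x$ and $\varphi^y$, we then see that
\begin{equation}\label{invis}
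\text{the transition of $e$ at $x$ is invisible if and only if } B_e\varphi^x\equiv0.
\end{equation}
Let $F$ be the set of links that are up in some state of $\cK$. By (\ref{invis}),
\begin{equation}\label{lock}
\varphi^x_j\equiv g_{ij}\varphi^x_i\quad\text{for all $x\in\cK$ and all arcs $i\to j$ of links outside $F$.}
\end{equation}
If no arc out of $i$ is up in $x$, then $\varphi^x_i(s)=c_i\ee^{-a_is}$. Suppose that $F$ is empty, and apply (\ref{lock}) with $x=0$. In a lossy network (K2) gives $c=0$. In a lossless network all $a_i=\mu_{i0}$ coincide. Both are excluded.

Now suppose that $\emptyset\neq F\neq\cE$, and let $S$ be the set of tails of links in $F$. Some link $e\notin F$ has an arc $i\to j$ with $j\in S$. Otherwise every arc into $S$ would belong to $F$ and start in $S$, and strong connectivity would give $F=\cE$. We distinguish two cases.

\step{Case 1: $\varphi^x_j\equiv0$ for all $x\in\cK$} Take $d\in F$ with an arc $j\to k$, and a visible transition in $\cK$ by which $d$ goes up, ending in $y$. Since $\varphi^y(s)\geqslant0$ for $s\geqslant0$, row $j$ of the differential equation for $\varphi^y$ gives $\varphi^y_k\equiv0$. Thus $B_d\varphi^y\equiv0$, contradicting (\ref{invis}).

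\step{Case 2: $\varphi^x_j\not\equiv0$ for some $x\in\cK$} By (\ref{lock}), $g_{ij}>0$ and the network is not bidirectional lossy. So all $B_d$ have rank one. Follow a visible walk from $0$ until, for the first time, a link with a tail in $\{i,j\}$ goes up; such a walk exists since $j\in S$. Call this link $d$, and the transition $x\to y$. As $d\neq e$, exactly one of $i,j$ is a tail of $d$; call it $p$. The other node has no outgoing arc that is up in $y$, so $\varphi^x$ and $\varphi^y$ agree there. By (\ref{lock}) they also agree at $p$, so that $\varphi_p^y(s)=c_p\ee^{-a_ps}$. Row $p$ of the equation for $\varphi^y$ now gives $(B_d\varphi^y)_p\equiv0$. As $B_d$ has rank one and its row $p$ is nonzero, $B_d\varphi^y\equiv0$. This again contradicts (\ref{invis}).
\end{proof}

\section{Comparing two networks}\label{S4}

This section uses only the following: condition (D); equation (\ref{dyn}), with $\Lambda(t)$ a function of the past of $X$; the conclusions of Propositions \ref{irr} and \ref{vis}; $c(0)\neq0$; and linear independence of the $B_e$. In particular, $n$ only enters as the dimension of $\Lambda$. This will matter in Section \ref{S63}.

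To make (\ref{dyn}) linear, put
\[
\hat\xi:=(\xi,1),\qquad \hat A(x):=\begin{pmatrix}A(x)&0\\ \lambda&0\end{pmatrix},\qquad \hat c(x):=\begin{pmatrix}c(x)\\0\end{pmatrix}.
\]
We repeatedly use that a real-analytic function on $\R^k$ vanishes either identically or on a Lebesgue null set.

\subsection{Long walks}
In a sequence of states from $\cK$, a {\it round} is a stretch of consecutive terms in which every state of $\cK$ occurs. The sequence {\it has $r$ rounds} if it contains $r$ disjoint rounds. By Proposition \ref{vis}, for each link there are two states in $\cK$ that differ in that link only. The affine hull of $\cK$ therefore contains all states.

\begin{lemma}\label{span}
Let $x_0,\ldots,x_k$ be a sequence in $\cK$.
\begin{itemize}
\item[(a)] If it has $n$ rounds, then for every $\xi$ the rows $\hat\xi\,\ee^{s_0\hat A(x_0)}\cdots\ee^{s_k\hat A(x_k)}$, with $s_l\geqslant0$, span $\R^{n+1}$.
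\item[(b)] If it has $n-1$ rounds, then for every $v\neq0$ the columns $\ee^{s_0A(x_0)}\cdots\ee^{s_kA(x_k)}v$, with $s_l\geqslant0$, span $\R^n$.
\item[(c)] If it has $n^2$ rounds, then for almost all holding times, these times and the values of $Y$ along the sequence determine the initial value of $\Lambda$ in {\rm(\ref{dyn})}, and hence the final value.
\end{itemize}
\end{lemma}

\begin{proof}
By analyticity, the spans do not change if we allow all real $s_l$.

(a) Let $W_l$ be the span obtained from $x_0,\ldots,x_l$. These spaces increase, contain $\hat\xi$, and $W_l$ is invariant under $\hat A(x_l)$. If the span $W$ does not grow during a round, it is invariant under $\hat A(x)$ for $x\in\cK$, hence for all $x$. Then $W\cap(\R^n\times\{0\})$ is invariant under $\cA$, and contains $\hat\xi\hat A(x)=(\lambda+\xi A(x),0)$ for all $x$. Proposition \ref{irr} gives $W=\R^{n+1}$. So each round raises the dimension until it equals $n+1$.

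(b) Apply the same argument from right to left.

(c) Form $n$ consecutive groups of $n$ rounds. In the last round of group $i$, choose $l_i$ with $x_{l_i}=0$. If the initial value is $\xi$, then at the start of holding period $l_i$ the intensity equals $\xi v_i$ plus a term not depending on $\xi$, where
\[
v_i:=\ee^{s_0A(x_0)}\cdots\ee^{s_{l_i-1}A(x_{l_i-1})}c(0).
\]
By (b) we can choose the $s_l$, group by group, so that $v_i\notin{\rm span}\{v_1,\ldots,v_{i-1}\}$. Hence the analytic function $\det(v_1,\ldots,v_n)$ is nonzero almost everywhere, and there $\xi$ is the solution of a nonsingular linear system.
\end{proof}

For a walk $w=(x_0,\ldots,x_k)$, let $\Omega_w$ be the event that $X(\tau_l)=x_l$ for all $l\leqslant k$. By (D) it has positive probability.

\begin{lemma}\label{sing}
Let $w$ be a visible walk in $\cK$, and let $l\leqslant k$ be such that $x_0,\ldots,x_{l-1}$ has $n$ rounds. Almost surely on $\Omega_w$, the vector $\Lambda(\tau_l)$ avoids any prescribed affine hyperplane, and $Y$ is not real-analytic at $\tau_l$.
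\end{lemma}

\begin{proof}
Given $\Lambda(0)$, the holding times that put $\Lambda(\tau_l)$ in the hyperplane form a null set, by Lemma \ref{span}(a). The first claim thus follows from (D).

Write $\xi=\Lambda(\tau_l)$. For small $|s|$,
\[
Y(\tau_l+s)=\xi\varphi^x(s)+\int_0^s\lambda\varphi^x(r)\,{\rm d}r,
\]
with $x=x_{l-1}$ if $s<0$ and $x=x_l$ if $s\geqslant0$. If $Y$ is analytic at $\tau_l$, the two expressions agree for all real $s$. Taking an $s$ with $\varphi^{x_{l-1}}(s)\neq\varphi^{x_l}(s)$ confines $\xi$ to a fixed affine hyperplane.
\end{proof}

\subsection{A linear map between the networks}
Consider two systems as above whose intensities have the same law. Primes refer to the second system. Drawing $X$ and $X'$ from their conditional laws given a common intensity, we obtain a coupling in which
\[
Y(t)=Y'(t)\quad\text{for all $t$, almost surely.}
\]
We use nothing else about this coupling. A visible walk $w=(w_-,w_0,w_+)$ in $\cK$ is {\it padded} if $w_0$ has a round, and $w_-$ and $w_+$ have $n^2+2n$ rounds each. On $\Omega_w$, let $J$ be the time interval during which $X$ runs through $w_0$.

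\begin{proposition}\label{match}
We have $n=n'$. If $w$ is padded, then a.s.\ on $\Omega_w$ there are an invertible matrix $T$, a row vector $\eta$ and a bijection $\sigma:\cE\to\cE'$ with the following properties.
\begin{itemize}
\item[(a)] For $t\in J$, with $x=X(t)$ and $x'=X'(t)$,
\begin{gather*}
\Lambda'(t)=\Lambda(t)T+\eta,\qquad A(x)T=TA'(x'),\qquad \lambda T=\lambda'+\eta A'(x'),\\
c(x)=Tc'(x'),\qquad \eta\,c'(x')=0.
\end{gather*}
\item[(b)] The end points of $J$ are jump epochs of $X'$. Inside $J$, link $\sigma e$ changes state exactly when $e$ does.
\item[(c)] $B_eT=\varepsilon_eTB'_{\sigma e}$ and $\eta B'_{\sigma e}=0$. Here $\varepsilon_e=1$ if the two links change in the same direction, and $\varepsilon_e=-1$ otherwise.
\end{itemize}
\end{proposition}

\begin{proof}
Write $w=(x_0,\ldots,x_k)$. Cut $w_-$ into three parts having $n$, $n^2$ and $n$ rounds, the second starting at position $l_1$ and the third at position $l_2$.

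\step{Common epochs} The process $Y'$ is analytic between the jumps of $X'$. By Lemma \ref{sing}, a.s.\ on $\Omega_w$ each of $\tau_{l_1},\ldots,\tau_k$ is therefore a jump epoch of $X'$. At this stage $X'$ may have further jumps. Split $\Omega_w$ into countably many events, according to the indices of these epochs in the sequence $(\tau'_m)$ and the walk followed by $X'$ up to $\tau_k$. It suffices to work on one such event $H$.

On $H$ we have $\tau_{l_2}=\tau'_p$ and $\tau_k=\tau'_{r+1}$ for fixed $p$ and $r$. For $p\leqslant m\leqslant r$, the pair $(X,X')$ has a fixed value $(y_m,y'_m)$ on $[\tau'_m,\tau'_{m+1})$. Put
\[
G_m:=\begin{pmatrix}\hat A(y_m)&0\\0&\hat A'(y'_m)\end{pmatrix},\qquad \gamma_m:=\begin{pmatrix}\hat c(y_m)\\-\hat c'(y'_m)\end{pmatrix}.
\]
Let $Z(\xi,\xi')$ be the set of real vectors $(t_p,\ldots,t_r)$ such that
\begin{equation}\label{ident}
(\hat\xi,\hat\xi')\,\ee^{t_pG_p}\cdots\ee^{t_mG_m}\,\gamma_m=0\quad\text{for }m=p,\ldots,r.
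\end{equation}
This set is either null or the whole space. As $Y=Y'$, on $H$ the vector of holding times $(s'_p,\ldots,s'_r)$ lies in $Z(\Lambda(\tau'_p),\Lambda'(\tau'_p))$.

\step{An identity for all holding times} By Lemma \ref{span}(c) and (D), a.s.\ on $H$ the vector $\Lambda(\tau'_p)$ is determined by the epochs $\tau_{l_1},\ldots,\tau_{l_2}$ and the values of $Y=Y'$ between them. So it agrees there with a random vector $\Xi$ that depends only on $X'$ up to time $\tau'_p$. Given this part of $X'$, the vector $(s'_p,\ldots,s'_r)$ has a density, by (D). The event that $Z(\Xi,\Lambda'(\tau'_p))$ is null and contains this vector therefore has probability zero. Consequently, a.s.\ on $H$, equation (\ref{ident}) holds for {\it all} real $t_p,\ldots,t_r$, with $\xi=\Lambda(\tau'_p)$ and $\xi'=\Lambda'(\tau'_p)$. Fix such an outcome.

\step{Counting dimensions} Let $\cU_m$ be the span of all rows $(\hat\xi,\hat\xi')\,\ee^{t_pG_p}\cdots\ee^{t_mG_m}$. Let $\kappa$ be the column with entry $1$ at the last coordinate of the first system, $-1$ at the last coordinate of the second, and zeros elsewhere. Let $\cV_m$ be the span of $\kappa$ and of all columns $\ee^{t_mG_m}\cdots\ee^{t_jG_j}\gamma_j$ with $m\leqslant j\leqslant r$. The spaces $\cU_m$ increase with $m$, and $\cU_m$ is invariant under $G_m$. By (\ref{ident}), and since the two last coordinates stay equal, $\cU_m$ is orthogonal to $\cV_m$.

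Let $m$ be such that $\tau'_m\in J$. The sequence $y_p,\ldots,y_m$ has $n$ rounds. The sequence $y_m,\ldots,y_r$ has $n-1$ rounds followed by a visit to $0$. By Lemma \ref{span}(a,b), both $\cU_m$ and $\cV_m$ project onto the first $n+1$ coordinates. Hence
\[
2(n+1)\leqslant\dim\cU_m+\dim\cV_m\leqslant n+n'+2 .
\]
As $\Omega_w$ has positive probability, $n\leqslant n'$. Exchanging the two systems gives $n=n'$.

It follows that both spaces have dimension $n+1$. So $\cU_m$ is the same space for all these $m$, and has the form $\{(z,z\hat T):z\in\R^{n+1}\}$. If $z\hat T=0$, then $(z,0)$ is orthogonal to $\cV_m$, whence $z=0$. Thus $\hat T$ is invertible. Orthogonality to $\kappa$ gives
\[
\hat T=\begin{pmatrix}T&0\\ \eta&1\end{pmatrix}.
\]
The space $\cU_m$ contains $(\hat\Lambda(t),\hat\Lambda'(t))$ for $t\in[\tau_m',\tau_{m+1}')$, is invariant under $G_m$, and is orthogonal to $\gamma_m$. These three facts give (a).

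\step{The links} By (a), $A'(X'(t))$ changes inside $J$ exactly when $A(X(t))$ does. Subtracting the identities in (a) on both sides of a jump, at which $e$ and $e'$ change, yields $B_eT=\pm TB'_{e'}$ and $\eta B'_{e'}=0$. Every link $e$ changes inside $J$, since $w_0$ has a round. By linear independence, $\sigma e:=e'$ is well defined and injective. Thus $\#\cE\leqslant\#\cE'$, and by symmetry $\sigma$ is a bijection.
\end{proof}

\section{Identification of the network}

\subsection{From a linear map to a relabelling}\label{S51}
For a bijection $\sigma:\cE\to\cE'$, define $\sigma x$ by $(\sigma x)_{\sigma e}=x_e$. An {\it equivalence} between two networks, each with its stream, is a pair $(T,\sigma)$, where $T$ is a positive diagonal matrix times a permutation matrix, such that
\begin{equation}\label{equiv}
A_0T=TA_0',\qquad B_eT=TB'_{\sigma e},\qquad\lambda T=\lambda',\qquad c(x)=Tc'(\sigma x)\quad\text{for all $e$ and $x$.}
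\end{equation}
Equivalences can be composed and inverted.

\begin{proposition}\label{rigid}
For two non-degenerate networks, the pair $(T,\sigma)$ in Proposition {\rm\ref{match}} is a.s.\ an equivalence, and $X'=\sigma X$ on $J$.
\end{proposition}

\begin{proof}
If $\eta\neq0$, then by (K1) the second network is lossless and all $\eta_i$ have the same strict sign. In that case $c'$ is constant, nonnegative and nonzero, which contradicts $\eta c'=0$. So $\eta=0$.

\step{The signs} The traces of $B_e$ and $B'_{\sigma e}$ are nonpositive, so $\varepsilon_e=1$ unless both vanish. If both vanish, the two matrices have nonnegative entries. Let $\xi$ be the value of $\Lambda$ at the start of $J$. By Lemma \ref{sing} its entries are a.s.\ strictly positive, and $\xi T\geqslant0$ since this is a value of $\Lambda'$. By Lemma \ref{span}(b) there is a vector
\begin{equation}\label{vv}
v=\ee^{t_0A(y_0)}\cdots\ee^{t_mA(y_m)}c(0),\qquad y_l\in\cK,\quad t_l\geqslant0,
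\end{equation}
with $B_ev\neq0$. Every state of $\cK$ occurs during $J$, so $T^{-1}v$ is a similar product in the second network. Hence $v\geqslant0$ and $T^{-1}v\geqslant0$, and
\begin{equation}\label{sign}
0<\xi B_ev=\varepsilon_e\,(\xi T)\,B'_{\sigma e}\,(T^{-1}v)
\end{equation}
forces $\varepsilon_e=1$. Thus $X'=\sigma X$ on $J$. The identities $A(x)T=TA'(\sigma x)$ and $c(x)=Tc'(\sigma x)$ hold on $\cK$ and are affine in $x$, which proves (\ref{equiv}).

It remains to show that $T$ has one nonzero entry in each row and column. These entries are then positive, because $\xi$ is strictly positive and $\xi T\geqslant0$.

\step{Two unidirectional networks} The column space of $B_e$ is spanned by $u_i$, where $i$ is the tail of $e$. By (\ref{equiv}), $T$ maps the column space of $B'_{\sigma e}$ onto that of $B_e$. Every node is a tail, so each column of the invertible matrix $T$ has exactly one nonzero entry.

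\step{At least one bidirectional network} Since (\ref{equiv}) is symmetric in the two networks, we may assume that the first is bidirectional. Call node $i$ {\it matched} if the row $u_i\tp T$ has exactly one nonzero entry.

Take $\Pi$ as in the proof of Proposition \ref{irr}. It is a polynomial in $A_0$, or in a matrix $B_e$ of rank two. Then $\Pi':=T^{-1}\Pi T$ is the same polynomial in $A_0'$ or in $B'_{\sigma e}$. It is again a diagonal projection; in the second case this is because the block of $B'_{\sigma e}$ is invertible and has the same characteristic polynomial $\chi$. By (\ref{unit}), for a link $e$ joining nodes $j,k$ with $\Pi_{jj}=1$ and $\Pi_{kk}=0$,
\[
\mu_{jk}\,(T^{-1}u_j)(u_k\tp T)=\Pi'B'_{\sigma e}(I-\Pi').
\]
The right-hand side has at most one nonzero entry, so $k$ is matched. Exchanging $\Pi$ and $I-\Pi$ shows that $j$ is matched. Since $n\geqslant3$, one of them has at least two neighbours.

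Now let $k$ be any matched node with at least two neighbours, $u_k\tp T$ being a multiple of $u_{k'}\tp$. Let $l\neq m$ be neighbours of $k$, joined to it by links $e$ and $d$. Row $k$ of $B_eT=TB'_{\sigma e}$ shows that $(u_l-g_{kl}u_k)\tp T$ is a multiple of row $k'$ of $B'_{\sigma e}$. So $\sigma e$ contains an arc $k'\to l'$, and
\[
u_l\tp T=\theta_1u_{l'}\tp+\theta_2u_{k'}\tp
\]
for some $\theta_1,\theta_2$. Likewise $\sigma d$ contains an arc $k'\to m'$, and $m'\neq l'$ because $\sigma d\neq\sigma e$. Row $l$ of $B_d$ vanishes, whence $u_l\tp TB'_{\sigma d}=0$. In $B'_{\sigma d}$, row $l'$ vanishes and row $k'$ does not. Therefore $\theta_2=0$, and $l$ is matched.

So all neighbours of such a node $k$ are matched. The nodes with at least two neighbours form a connected set, to which every other node is adjacent. Hence all nodes are matched.
\end{proof}

\begin{lemma}\label{gauge}
If both networks are observed through the same complete stream, then in every equivalence $T$ is a permutation matrix. The corresponding relabelling preserves the links and all $\lambda_i,\mu_{i0},\mu_{ij},f_{ij}$.
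\end{lemma}

\begin{proof}
It suffices to show that $T\one=\one$, since the parameters can be read off from $\lambda$, $A_0$ and the $B_e$. For the served and total streams, $c(x^\star)=-A(x^\star)\one$. So (\ref{equiv}) gives $A(x^\star)(T\one-\one)=0$, and $A(x^\star)$ is invertible by (A1). For the lost stream, (\ref{equiv}) gives $B_e\one=TB'_{\sigma e}\one=B_eT\one$ for all $e$, and (K2) applies.
\end{proof}

\subsection{Failure and repair rates}\label{S52}
If the network has symmetries, there are several equivalences, and the one found above may depend on the outcome. We need a single equivalence that matches the rates of all links.

\begin{proposition}\label{rates}
If two non-degenerate networks with Markov links have streams with the same law, then some equivalence also preserves all $q_0^{(e)}$ and $q_1^{(e)}$.
\end{proposition}

\begin{proof}
By Proposition \ref{rigid} an equivalence exists. Use it to identify $\cE'$ with $\cE$. The maps $\sigma$ that occur in equivalences, in either direction, then form one finite group $\Sigma$. An equivalence satisfies $\varphi^x=T\varphi'^{\,\sigma x}$, and so preserves visibility. Thus $\cK=\cK'$, and $\Sigma$ acts on the disjoint union $\cE\cup\cK$. With $q(x)$ the total jump rate of $X$ in $x$, define $\vartheta\in\R^{\cE\cup\cK}$ by
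\[
\vartheta_e:=\log\big(q_0^{(e)}q_1^{(e)}\big),\qquad \vartheta_x:=-q(x).
\]

Fix a padded walk $(w_-,w_0,w_+)$, and let $z\in{\mathbb N}_0^{\cE\cup\cK}$. For each $e$, choose a place where $w_0$ changes $e$, and insert there $z_e$ further pairs of transitions of $e$, back and forth. Call the result $w_0(z)$, and let $L$ be its number of terms. The walk $(w_-,w_0(z),w_+)$ is still padded. Let $R(z)$ be the following box of holding times for $w_0(z)$: the first visit to each $x\in\cK$ lasts between $z_x$ and $z_x+1$, and every other visit lasts at most $1/L$.

Consider the event that $X$ runs through $w_-$ within one time unit, then through $w_0(z)$ with holding times in $R(z)$, and then through $w_+$. From the path density of a Markov chain, its probability is at least
\[
C_1\,{\rm Leb}(R(z))\,\ee^{\langle\vartheta,z\rangle},
\]
with $C_1>0$ independent of $z$. On this event, by Propositions \ref{match} and \ref{rigid}, there are a.s.\ a jump epoch of $X'$ in $(0,1]$ and a $\sigma\in\Sigma$ such that, from that epoch on, $X'$ runs through $\sigma w_0(z)$ with holding times in $R(z)$. The number of jumps of $X'$ in $(0,1]$ has finite mean. By the strong Markov property of $X'$, the probability is therefore at most
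\[
C_2\,{\rm Leb}(R(z))\sum_{\sigma\in\Sigma}\ee^{\langle\vartheta'\circ\sigma,z\rangle},
\]
with $C_2$ independent of $z$. Replacing $z$ by $kz$ and letting $k\to\infty$, we obtain $\langle\vartheta,z\rangle\leqslant\max_\sigma\langle\vartheta'\circ\sigma,z\rangle$. The right-hand side is a $\Sigma$-invariant function of $z$, and the networks can be exchanged. Hence
\[
\max_{\sigma\in\Sigma}\,\langle\vartheta\circ\sigma,z\rangle=\max_{\sigma\in\Sigma}\,\langle\vartheta'\circ\sigma,z\rangle .
\]
By homogeneity and continuity this holds on the whole nonnegative orthant. Finitely many hyperplanes do not cover the orthant, so $\vartheta\circ\sigma_1=\vartheta'\circ\sigma_2$ for some $\sigma_1,\sigma_2\in\Sigma$. That is, $\vartheta=\vartheta'\circ\sigma$ for some $\sigma\in\Sigma$.

Finally, take $x,y\in\cK$ that differ only in $e$, with $y_e=1$. Then $q(y)-q(x)=q_1^{(e)}-q_0^{(e)}$. So $\sigma$ preserves the product and the difference of the two positive rates of every link, and hence the rates themselves.
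\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (a) was proved in Section \ref{S31}. For a non-degenerate network, Lemma \ref{sing} shows that the stationary process $Y$ is not constant, so the stream is not Poisson. By (a), a second network whose stream has the same law is non-degenerate as well. Now apply Proposition \ref{rates} and Lemma \ref{gauge}.
\end{proof}

\section{Extensions}

\subsection{Dependent and non-Markovian links}
Condition (D) holds for independent links with phase-type up- and down-times. It also holds for every stationary Markov chain on $\{0,1\}^\cE$ that changes one link at a time, at positive rates that may depend on all other links.

\begin{theorem}\label{T2}
Let two networks with at least three nodes satisfy {\rm(A1)--(A3)} and {\rm(D)}, the first being non-degenerate. Suppose that a given complete stream has the same law in both. Then, after a relabelling, they have the same nodes, links and $\lambda_i,\mu_{i0},\mu_{ij},f_{ij}$. If they are lossy and the stream is the lost or the total stream, the relabelling can be chosen so that $X$ and $X'$ have the same law.
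\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{T1}, the second network is non-degenerate. The first claim then follows from Proposition \ref{rigid} and Lemma \ref{gauge}.

In the setting of the second claim, all transitions are visible. By stationarity of $X$ and of $X'$, Propositions \ref{match} and \ref{rigid} apply with any negative integer as time origin. By (D), $X$ a.s.\ completes infinitely many rounds in each direction of time. So every interval $[-k,k]$ lies in an interval $J$ on which $X'=\sigma X$, for some equivalence $(T,\sigma)$. There are only finitely many $\sigma$, so a.s.\ one of them works on all of $\R$. The law of $X'$ is thus absolutely continuous with respect to the sum of the laws of the $\sigma X$. All these laws are ergodic, and distinct ergodic laws are mutually singular. Hence $X'$ has the law of one $\sigma X$.
\end{proof}

\subsection{Observing a single exit}
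A partial stream may come from one node only. Neither this node nor the detection probability needs to be known.

\begin{theorem}\label{T3}
Consider two non-degenerate networks with at least three nodes and Markov links that satisfy {\rm(A1)--(A3)}. Their partial streams have the same law if and only if, after a relabelling, they have the same nodes, links and link rates, and there are $h_i>0$ such that
\[
\mu_i'=\mu_i,\qquad\lambda_i'=\lambda_ih_i,\qquad \mu'_{ij}=\mu_{ij}\frac{h_j}{h_i},\qquad g'_{ij}\mu'_{ij}=g_{ij}\mu_{ij},\qquad d_i'\mu'_{i0}=\frac{d_i\mu_{i0}}{h_i}
\]
for all nodes $i$ and arcs $i\to j$.
\end{theorem}

\begin{proof}
Since $\mu_i=a_i+\sum_{j\geqslant1}g_{ij}\mu_{ij}$, the displayed relations are (\ref{equiv}) for $T={\rm diag}\{h_i\}$. They are necessary by Proposition \ref{rates}. Conversely, with $X'=X$ they give $\Lambda'=\Lambda T$ and $Y'=Y$.
\end{proof}

\subsection{Phase-type service times}\label{S63}
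Let the service time at node $i$ now have a phase-type density $b_i$, of unknown order. After service, a client leaves with probability $p_{i0}$, or selects node $j\neq i$ with probability $p_{ij}$, and is lost if the link is down at that moment. Conditions (A1) and (A2) refer to the $p_{ij}$.

\begin{theorem}\label{T4}
Among such networks with at least three nodes and Markov links that satisfy {\rm(A1)} and {\rm(A2)}, the law of the served stream determines, up to relabelling, the nodes, the links, and all $\lambda_i$, $p_{ij}$, $b_i$, $q_0^{(e)}$ and $q_1^{(e)}$.
\end{theorem}

\begin{proof}
Write $b_i(s)=\alpha_i\ee^{sS_i}\beta_i$ with a real matrix $S_i$ of minimal size. By standard realization theory \cite[Chapter 2]{KAI}, the rows $\alpha_iS_i^k$ span the whole space, and so do the columns $S_i^k\beta_i$. The eigenvalues of $S_i$ are the poles of the Laplace transform of $b_i$, so they have negative real parts. Regard $\alpha_i$ and $\beta_i$ as vectors in block $i$ of the direct sum of these spaces, and put
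\[
A_0:=\bigoplus_iS_i,\qquad B_e:=\sum_{(i\to j)\in e}p_{ij}\,\beta_i\alpha_j,\qquad\lambda:=\sum_i\lambda_i\alpha_i,\qquad c:=\sum_ip_{i0}\beta_i .
\]
Let $r_i(t)$ be the mean rate at which clients enter node $i$, given $X$. It is bounded by the corresponding rate in the network without failures. Then $\Lambda(t):=\sum_i\int_{-\infty}^tr_i(s)\,\alpha_i\ee^{(t-s)A_0}\,{\rm d}s$ satisfies (\ref{dyn}), and $\Lambda(t)\beta_i\geqslant0$ is the conditional rate of service completions at $i$.

\step{Irreducibility} The matrix $P:=\ee^{A_0}$ lies in $\cA$. We have $\alpha_iP\beta_i=b_i(1)>0$, and $\alpha_iP\beta_j=0$ for $i\neq j$. Write $\propto$ for equality up to a nonzero factor. By (A1) there is a path $i\to j\to k$ on three distinct nodes, with links $e$ and $d$, say. Then
\begin{equation}\label{ph1}
B_ePB_d\propto\beta_i\alpha_k.
\end{equation}
Moreover, whenever a link $e$ contains an arc $l\to m$,
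\begin{equation}\label{ph2}
\alpha_lPB_e\propto\alpha_m,\qquad B_eP\beta_m\propto\beta_l.
\end{equation}
So $\cA$ contains every $\beta_l\alpha_m$, and by minimality every matrix. If $\lambda+\xi A(x)=0$ for all $x$, then $\xi B_e=0$ for all $e$, so that $0=\xi\beta_i=\lambda(-A_0)^{-1}\beta_i=\lambda_i$ for all $i$. This is excluded, and the conclusion of Proposition \ref{irr} holds.

\step{Visibility} The function $\alpha_j\varphi^x$ is the density of the time to a served departure, for a client who starts service at $j$ with the links frozen in $x$. By (\ref{invis}), a transition of $e$ at $x$ is visible exactly when an arc of $e$ points to a node from which an exit can be reached in $x$. By (A1), unless $x=x^\star$, some link that is down has this property. So $x^\star\in\cK$, and the conclusion of Proposition \ref{vis} holds. The $B_e$ are linearly independent and $c\neq0$. Hence Section \ref{S4} applies to any two networks of this type whose served streams have the same law.

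\step{The signs} Take $\xi$ and $v$ as in (\ref{vv}) and (\ref{sign}). By Lemma \ref{sing}, all $\xi\beta_i$ are positive. The numbers $\alpha_jv$ and $\alpha'_jT^{-1}v$ are departure densities, hence nonnegative. Also $\xi TB'_{\sigma e}=(\xi T+\eta)B'_{\sigma e}$, where $\xi T+\eta$ is a value of $\Lambda'$. So (\ref{sign}) again gives $\varepsilon_e=1$. It follows that $X'=\sigma X$ on $J$, and that $A_0T=TA_0'$ and $B_eT=TB'_{\sigma e}$.

\step{The nodes} For distinct links, $B'_{\sigma e}P'B'_{\sigma d}$ is a multiple of a single $\beta'_l\alpha'_m$. By (\ref{ph1}), $\alpha_kT\propto\alpha'_{k'}$ for some nodes $k$ and $k'$. Each row $\alpha'_{k'}P'B'_{\sigma e}$ is a multiple of a single $\alpha'_m$, so by (\ref{ph2}) this property spreads along the arcs to all $k$. Then $T$ maps block $k$, which is spanned by the rows $\alpha_kA_0^m$, onto block $k'$. As $T$ is invertible, $k\mapsto k'$ is a bijection. After relabelling, $T$ is block diagonal and $\alpha_iT=h_i\alpha_i'$ with $h_i\neq0$.

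Comparing blocks in $B_eT=TB'_{\sigma e}$ shows that $e$ and $\sigma e$ have the same arcs, and that $T\beta_i'=\delta_i\beta_i$ for some $\delta_i$. Then $b_i'=(\delta_i/h_i)\,b_i$. Both are probability densities, so $\delta_i=h_i$ and $b_i'=b_i$. The same comparison now gives $p_{ij}h_j=p'_{ij}h_i$, and $c=Tc'$ gives $p_{i0}=p'_{i0}h_i$. Summing,
\[
h_i=p_{i0}+\sum_{j\geqslant1}p_{ij}h_j .
\]
By (A1) the only solution is $h\equiv1$, so that $p'_{ij}=p_{ij}$. Finally, $\eta B'_{\sigma e}=0$ for all $e$ implies $\eta\beta_i'=0$. Multiplying $\lambda T=\lambda'+\eta A_0'$ by $(-A_0')^{-1}\beta_i'$ then yields $\lambda_i=\lambda_i'$.

Thus $\sigma$ always comes from a relabelling that preserves the links and all $\lambda_i$, $p_{ij}$ and $b_i$. Such relabellings preserve visibility, and can be composed and inverted. With these in the role of equivalences, the proof of Proposition \ref{rates} applies without change.
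\end{proof}

\section{Examples}

The first example illustrates the dichotomy. The others show that three of the assumptions cannot simply be omitted.

\subsection{Moving the entrance}
Take a lossless bidirectional network with Markov links on any connected graph with $n\geqslant3$ nodes. Let $\mu_{ij}=\mu_{ji}$, and let node $1$ be the only exit. If all clients enter at node $1$, then (ii) holds with $\varrho_i=\lambda_1/\mu_{10}$, and the output is Poisson. If any positive fraction enters elsewhere, the network is non-degenerate, and the output determines the graph and all rates.

\subsection{Symmetric one-block networks}
In the fully connected and ring-shaped networks of \cite[Sections 6.4--6.5]{MSB}, all links fail together and blocked clients are lost. Each node has exit rate $\mu_0$ and total jump rate $\nu$. Here $A(x)\one=-(\mu_0+(1-x)\nu)\one$ for $x\in\{0,1\}$, so $\Lambda(t)\one$ solves a scalar equation. For a given total arrival rate, the complete streams depend neither on $n$ nor on the shape of the graph. If instead the links fail independently, Theorem \ref{T1} distinguishes all these networks with $n\geqslant3$.

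\subsection{Tandem networks}
In a tandem in which blocked clients are lost, $\Lambda_1\equiv\lambda_1/\mu_1$. The flow offered to the first link is $\lambda_1$, so no stream depends on $\mu_1$. Strong connectivity thus cannot be dropped.

\subsection{Two nodes}
Take one bidirectional link, with $f_{12}=f_{21}=1$ and $\mu_1=\mu_2=\mu$. Then $A(x)=-\mu I+xB$ with $B^2=\mu_{12}\mu_{21}I$. For the complete streams, $c(x)$ is a combination of $\one$ and $B\one$. Given $\mu$ and $X$, the intensity therefore depends only on $\mu_{12}\mu_{21}$, $\lambda\one$ and $\lambda B\one$. With $\mu=5$ and $\lambda=(1,2)$, the choices $(\mu_{12},\mu_{21})=(4,1)$ and $(2,2)$ have the same streams. So $n\geqslant3$ is needed.

\section{Concluding remarks}

For the networks considered here, the output is either Poisson or a complete invariant. The dependence between clients that complicates the performance analysis in \cite{MSB} is what makes the inverse problem solvable.

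Several questions remain open. (i) Our proof uses rare patterns of link transitions. It would be useful to know for which graphs the observation time can be polynomial in $n$, and when moments of low order suffice. (ii) We have not treated networks that mix one-way and two-way links, or lossy and lossless arcs. (iii) Static open Jackson networks of single-server queues also have Poisson output. With failing links the Cox representation used here is no longer available, and we do not know whether a similar dichotomy holds.

{\small
\begin{thebibliography}{99}
\bibitem{ANT} {\sc A. Asanjarani, Y. Nazarathy,} and {\sc P. Taylor} (2021). A survey of parameter and state estimation in queues. {\it Queueing Systems} {\bf 97}, pp.\ 39--80.
\bibitem{BMM} {\sc P. Braunsteins, M. Mandjes,} and {\sc F. Montalescot} (2026). Estimating graph dynamics from population observations. {\it ArXiv}: {\tt 2603.04671}.
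\bibitem{BUR} {\sc P. Burke} (1956). The output of a queuing system. {\it Operations Research} {\bf 4}, pp.\ 699--704.
\bibitem{DAL} {\sc D. Daley} (1976). Queueing output processes. {\it Advances in Applied Probability} {\bf 8}, pp.\ 395--415.
\bibitem{GMRW} {\sc H. Gupta, M. Mandjes, L. Ravner,} and {\sc J. Wang} (2025). Uncovering the topology of an infinite-server queueing network from population data. {\it ArXiv}: {\tt 2506.07057}.
\bibitem{E2E} Inference of Jackson networks from end-to-end data. Preprint. {\it ArXiv}: {\tt 2612.50664}.
\bibitem{KAI} {\sc T. Kailath} (1980). {\it Linear Systems}. Prentice-Hall.
\bibitem{KW} {\sc O. Kella} and {\sc W. Whitt} (1999). Linear stochastic fluid networks. {\it Journal of Applied Probability} {\bf 36}, pp.\ 244--260.
\bibitem{KEL} {\sc F. Kelly} (1979). {\it Reversibility and Stochastic Networks}. Wiley.
\bibitem{KL} {\sc D. Kendall} and {\sc T. Lewis} (1965). On the structural information contained in the output of GI/G/$\infty$. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 4}, pp.\ 144--148.
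\bibitem{KOV} {\sc I. Kovalenko} (1965). On the recovery of the characteristics of a system from observations of the outgoing flow (in Russian). {\it Doklady Akademii Nauk SSSR} {\bf 164}, pp.\ 979--981.
\bibitem{LP} {\sc G. Last} and {\sc M. Penrose} (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{MSB} {\sc M. Mandjes, N. Starreveld,} and {\sc R. Bekker} (2017). Queues on a dynamically evolving graph. {\it ArXiv}: {\tt 1712.01573}.
\bibitem{MWA} {\sc M. Mandjes} and {\sc J. Wang} (2024). Estimation of on- and off-time distributions in a dynamic Erd\H{o}s--R\'enyi random graph. {\it ArXiv}: {\tt 2401.14531}.
\bibitem{MW} {\sc W. Massey} and {\sc W. Whitt} (1993). Networks of infinite-server queues with nonstationary Poisson input. {\it Queueing Systems} {\bf 13}, pp.\ 183--250.
\bibitem{MIR} {\sc N. Mirasol} (1963). The output of an M/G/$\infty$ queuing system is Poisson. {\it Operations Research} {\bf 11}, pp.\ 282--284.
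\bibitem{MTK} {\sc B. Munsky, B. Trinh,} and {\sc M. Khammash} (2009). Listening to the noise: random fluctuations reveal gene network parameters. {\it Molecular Systems Biology} {\bf 5}, 318.
\bibitem{PET} {\sc M. Petreczky} (2011). Realization theory for linear and bilinear switched systems: a formal power series approach, Part I. {\it ESAIM: Control, Optimisation and Calculus of Variations} {\bf 17}, pp.\ 410--445.
\bibitem{SGL} {\sc Z. Sun, S. Ge,} and {\sc T. Lee} (2002). Controllability and reachability criteria for switched linear systems. {\it Automatica} {\bf 38}, pp.\ 775--786.
\bibitem{VCSS} {\sc R. Vidal, A. Chiuso, S. Soatto,} and {\sc S. Sastry} (2003). Observability of linear hybrid systems. In: {\it Hybrid Systems: Computation and Control}, Lecture Notes in Computer Science {\bf 2623}, pp.\ 526--539. Springer.
\end{thebibliography}}

\end{document}
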